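\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Worst-case optimal state discretization for change-point detection\\ in one-jump PDMPs with Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A piecewise deterministic Markov process (PDMP) with one jump is observed at $N$ dates in Gaussian noise, and one must detect the jump and name the new mode. Cleynen and de Saporta approximate such problems with an $\ell$-state Markov chain, at rate $1/\ell$ and with constants exponential in $N$. We show that the best exponent valid uniformly in $N$ is $5/2$. We assume that, as the jump time varies, the noise-normalized signal traces a continuous curve of length at most $S$, where $S\ge1$. For fixed costs, time horizon and number of modes, we construct a chain that evaluates the cost of every strategy within $O((S/\ell)^{5/2})$. Conversely, for each $\ell\ge S$ we construct a PDMP with two post-jump modes and $N=O(\ell)$ on which no hidden Markov model with $\ell$ states does better, up to a constant. If $S\le\ell^{3/5}$ and the delay and false alarm penalties are large enough, the same lower bound holds for the excess cost of every strategy that names the most likely mode of such a model.
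\end{abstract}

\section{Introduction}

Piecewise deterministic Markov processes (PDMPs), due to Davis \cite{Davis}, describe systems that follow a flow and switch to another one at random times. In degradation monitoring or medical follow-up the switch is hidden, and only noisy measurements of the position are available. One must decide when to raise an alarm and which regime to name. The usual numerical approach replaces the PDMP by a Markov chain with $\ell$ states, whose filter can be computed. Our aim is to find how accurate this replacement can be in the worst case, for a process with one jump observed in Gaussian noise.

Cleynen and de Saporta \cite{CdS}, building on \cite{dSDN}, quantize first the state on $\ell$ points and then the filter on $N_\Gamma$ points. For a likelihood bounded from below, they bound the error on the value by $O(\ell^{-1}+N_\Gamma^{-1/\ell})$, with constants exponential in the number $N$ of observations. They leave open the performance of the resulting strategy, and extend the method to impulse control in \cite{CdS2}. For general partially observed problems, upper bounds for finite-window controllers are given in \cite{KY}, and lower bounds for controllers with finitely many bits in \cite{KES}. Bounds on bits do not apply to a filter, which is a vector of real numbers.

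The question is also one of approximating a Gaussian mixture. In dimension one, Ma, Wu and Yang \cite{MWY} determine the optimal error, which decays at least exponentially for compactly supported mixing laws. Our mixtures live in dimension $N$, which may exceed $\ell$: the simulations of \cite{CdS} use $N=36$ and $\ell=21$. The closest dimension-free results we know are those of Makovoz \cite{Mak} and Siegel and Xu \cite{SX}, which give the rate $\ell^{-3/2}$ for a mixture along a Lipschitz curve.

We assume that the signal, as a function of the jump time, is a continuous curve of length at most $S\ge1$ in noise units. We measure the error of a finite model by the largest error it makes on the cost of a strategy. For fixed costs and time horizon, two post-jump modes and $\ell\ge S$, we prove that the optimal worst-case error is of order $(S/\ell)^{5/2}$.

The upper bound holds for any number of modes and does not depend on $N$. It controls both the value and the true performance of strategies computed from the chain. The lower bound holds against all hidden Markov models with $\ell$ states, and uses a PDMP that depends on $\ell$ and has $O(\ell)$ observation dates. For $S\le\ell^{3/5}$ and large enough delay and false alarm penalties, it also bounds the excess cost of filter-based strategies. With $\ell$ replaced by $\ell\log N_\Gamma$, this covers the strategy of \cite{CdS}, whatever grids and weights it uses.

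Our construction is a form of stratified antithetic sampling, an idea due to Haber \cite{Haber}. Haber reflects the integration variable and needs two derivatives. Our curves are only rectifiable, so we reflect the whole trajectory instead. The lower bound uses the passage from Vapnik--Chervonenkis (VC) dimension to one-way communication found by Kremer, Nisan and Ron \cite{KNR}.

Section \ref{sec:model} describes the model. Section \ref{sec:results} gives the construction and the two theorems, and Section \ref{sec:proofs} proves them. Section \ref{sec:quant} shows that optimal quantization cannot exceed the exponent $1$ on the same class of models, and Section \ref{sec:ccl} concludes.

\section{Model and problem setting}\label{sec:model}

In this section we recall the problem of \cite{CdS} and specify what we mean by a finite approximation.

\subsection{PDMP and observations}

The process starts from $x_0$ in mode $0$ and follows a flow $\Phi_0$. At a time $T$ with deterministic intensity, it switches to a mode $I\in\{1,\dots,d\}$ independent of $T$. Its position is $x_t=\Phi_0(x_0,t)$ for $t\le T$, and $x_t=\Phi_I(x_T,t-T)$ afterwards. At the dates $t_k=k\delta$, $1\le k\le N$, one measures $F(x_{t_k})+\sigma\varepsilon_k$, where $F$ is a link function and $\varepsilon$ is an independent standard Gaussian vector. The time horizon is $H=N\delta$. Gaussian noise is the choice made in the simulation section of \cite{CdS}; the lower bound on the likelihood assumed in its theorems is not imposed here.

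After subtracting the known pre-jump signal and dividing by $\sigma$, the observations become
\[
Y=s_I(T)+\varepsilon\in\R^N,\qquad
s_{i,k}(t)=\frac{F\big(\Phi_i(\Phi_0(x_0,t),t_k-t)\big)-F\big(\Phi_0(x_0,t_k)\big)}{\sigma}\quad(t\le t_k),
\]
with $s_{i,k}(t)=0$ for $t\ge t_k$.

\subsection{Optimal stopping problem}

A strategy consists of a stopping time $\tau\in\{0,\dots,N+1\}$ of the observations and a mode $A\in\{1,\dots,d\}$ chosen at date $\tau$. The value $\tau=N+1$ means that no alarm is raised. With $m_k=I\,\1_{\{T\le t_k\}}$ the mode at date $k$, the cost is
\begin{equation}\label{eq:cost}
J(\tau,A)=\E\Big[\beta\delta\sum_{k=0}^{\tau-1}\1_{\{m_k\ne0\}}
+\1_{\{\tau\le N\}}\big(\alpha\1_{\{m_\tau=0\}}+\gamma\1_{\{m_\tau\notin\{0,A\}\}}\big)\Big].
\end{equation}
Here $\alpha,\beta,\gamma>0$ penalize false alarms, delay and wrong modes respectively. The value is $V=\inf J$, and $J(\tau,A)-V$ is the \emph{excess cost} of a strategy.

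\subsection{Finite models}

\begin{definition}
A \emph{finite model of size $\ell$} is a Markov chain, possibly time-inhomogeneous, with at most $\ell$ states at each date. Each state $\omega$ carries a mode in $\{0,\dots,d\}$ and a density $f_\omega$. Given the chain, the observations are independent with these densities. We write $\bar J$ for the cost \eqref{eq:cost} in this model and $\bar V=\inf\bar J$. The \emph{error} of the model is
\[
\Err=\sup_{(\tau,A)}|J(\tau,A)-\bar J(\tau,A)|.
\]
\end{definition}

The first discretization of \cite{CdS} is such a model. One has $|V-\bar V|\le\Err$, and a strategy that is $\epsilon$-optimal for the finite model has excess cost at most $\epsilon+2\Err$ on the true observations.

If $\bar p_k$ are the transition matrices, the unnormalized filter obeys the linear recursion
\begin{equation}\label{eq:filter}
\bar\theta_k(\omega')=f_{\omega'}(Y_k)\sum_\omega\bar\theta_{k-1}(\omega)\,\bar p_k(\omega,\omega').
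\end{equation}

\begin{definition}
A strategy is \emph{$q$-linear} for a finite model if the mode it names on stopping at date $k$ is a function of the signs of $q$ linear forms in $\bar\theta_k$. The function and the forms may depend measurably on $k$ and $Y_k$. The stopping time is unrestricted.
\end{definition}

For $d=2$, naming the more likely post-jump mode, with ties going to mode $1$, is $1$-linear. Hence every finite model has an optimal strategy that is $1$-linear.

The strategy of \cite{CdS} reads its decision from the nearest of $N_\Gamma$ grid points to the pair formed by the normalized filter and $Y_k$. A difference of two squared Euclidean distances is affine in the normalized filter, and becomes linear in $\bar\theta_k$ after multiplication by the total mass. That strategy is therefore $N_\Gamma^2$-linear.

\section{Approximation of the hidden process}\label{sec:results}

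\subsection{Notation and assumption}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm, and $\varphi_\mu$ for the Gaussian density with mean $\mu$ and identity covariance. Our only regularity assumption is the following.

\medskip
\noindent\textbf{(L)} For some $S\ge1$, each curve $s_i:[0,H]\to\R^N$ is continuous and has length at most $S$.
\medskip

If each $F(x_{t_k})$ is an $L$-Lipschitz function of the jump time, then (L) holds with $S=1\vee LH\sqrt N/\sigma$. This covers the linear and exponential flows of \cite{CdS} with any Lipschitz link.

\subsection{A discretization by reflected trajectories}\label{sec:construction}

Fix $n\ge1$ and a mode $i$, and write $s=s_i$. Cut $(0,H]$ at $n-1$ equally spaced levels of arc length and at $n-1$ equally spaced levels of probability. This gives at most $2n$ consecutive intervals $\Delta_j=(b_{j-1},b_j]$ such that
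\[
\text{length of $s$ on }\Delta_j\le S/n,\qquad P_j:=\P(T\in\Delta_j)\le1/n.
\]
Discard those with $P_j=0$. Set $\mu_j=\E[s(T)\mid T\in\Delta_j]$, and draw independent nodes $T_j$ from the conditional laws of $T$ given $T\in\Delta_j$. The nodes are drawn once and then kept fixed. This is done for each mode.

Let $\xi$ be a fair sign independent of $(T,I)$. Before the jump, the chain is in state $0$ and has signal $0$. On $\{I=i,\ T\in\Delta_j\}$, its state and its signal $\bar s_k$ at date $k$ are as follows:
\[
\begin{array}{lll}
\text{dates}&\text{state}&\text{signal }\bar s_k\\ \hline
t_k<T&0&0\\
T\le t_k\le b_j&(i,j)&\E[s_k(T)\mid b_{j-1}<T\le t_k]\\
t_k>b_j&(i,j,\xi)&\mu_{j,k}+\xi\,\big(s_k(T_j)-\mu_{j,k}\big).
\end{array}
\]
After $b_j$, the chain thus follows either one sampled trajectory or its mirror image about the mean trajectory. The mirror image may leave the range of the true signal.

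The observations are $\bar s+\varepsilon$. State $0$ has mode $0$, and the other states above have mode $i$. The states form a Markov chain: state $0$ determines the past, the future of $(i,j)$ depends only on the fresh sign $\xi$, and $(i,j,\xi)$ is absorbing. There are at most $4dn+1$ states at each date.

\begin{theorem}\label{th:upper}
Assume \textup{(L)} and $\ell\ge4d+1$, and take $n=\lfloor(\ell-1)/(4d)\rfloor$. On average over the nodes, and hence for some choice of them, this model of size $\ell$ satisfies
\[
\Err\le C(\beta H+\gamma)\min\Big\{1,\Big(\frac{dS}{\ell}\Big)^{5/2}\Big\}.
\]
\end{theorem}

\subsection{Optimality of the rate}

\begin{theorem}\label{th:lower}
Let $\ell,q\ge1$ be integers, $S\ge1$ and $H,\sigma,\alpha,\beta,\gamma>0$. Set $\ell'=\ell\log_2(2q)$. There is a PDMP satisfying \textup{(L)}, with $d=2$, flows $x$, $x+t$ and $x-t$, a Lipschitz link, a bounded intensity and $N\le C\ell'$ observation dates, such that the following holds for every finite model of size $\ell$.
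\begin{enumerate}
\item[(i)] Its error satisfies $\Err\ge c\gamma\min\{1,(S/\ell')^{5/2}\}$.
\item[(ii)] If $S\le\ell^{3/5}$, $\beta H\ge14\gamma$ and $\alpha\ge Ce^{S^2}\beta H$, then every $q$-linear strategy satisfies
\[
J(\tau,A)-V\ge c\gamma\,(S/\ell')^{5/2}.
\]
\end{enumerate}
\end{theorem}

For $q=1$ one has $\ell'=\ell$. Thus, for $d=2$ and fixed $\beta H$ and $\gamma$, the number of states needed to guarantee a small error $\epsilon$ is of order $S\epsilon^{-2/5}$. Under the conditions of (ii), the optimal worst-case excess cost of $1$-linear strategies is also of order $(S/\ell)^{5/2}$, since the bound of Theorem \ref{th:upper} does not involve $\alpha$.

\section{Proofs}\label{sec:proofs}

We first analyse the reflected chain. We then build the PDMP of Theorem \ref{th:lower} and bound what a small filter can learn about it.

\subsection{Comparison of the observation laws}

\begin{lemma}\label{lem:tv}
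Assume \textup{(L)} and $\rho:=S/n\le1$. Let $p$ and $\bar p$ be the densities of the observations given $I=i$, for the PDMP and for the chain of Section \ref{sec:construction}. Then $\mathsf E\|p-\bar p\|_1\le C\rho^{5/2}$, where $\mathsf E$ averages over the nodes.
\end{lemma}

\begin{proof}
\emph{Expansion on one interval.} Write $\E_j$ for the expectation given $T\in\Delta_j$, with the nodes fixed. Set $e=s(T)-\mu_j$ and $\bar e=\bar s-\mu_j$. By construction, $\E_je=\E_j\bar e=0$.

Let $\mathrm{var}_k$ be the total variation of $s_k$ on $\Delta_j$. Then $|e_k|\le\mathrm{var}_k$ and $|\bar e_k|\le\mathrm{var}_k$. For $\bar e_k$ with $t_k\in\Delta_j$, this holds because $s_k(b_j)=0$, so that $\bar s_k$ and $\mu_{j,k}$ both lie in the convex hull of $s_k(\Delta_j)$. The other cases are immediate. By Minkowski's inequality, $(\sum_k\mathrm{var}_k^2)^{1/2}$ is at most the length of $s$ on $\Delta_j$. Hence $|e|,|\bar e|\le\rho$.

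The third derivative of a Gaussian density in a direction $e$ has $L^1$ norm at most $C|e|^3$, in any dimension. Taylor's formula about each $\mu_j$ therefore gives
\begin{equation}\label{eq:taylor}
\Big\|p-\bar p-\sum_jP_jG_j\Big\|_1\le C\rho^3,\qquad
G_j=\frac12\sum_{k,l}\E_j[e_ke_l-\bar e_k\bar e_l]\;\partial_k\partial_l\varphi_{\mu_j}.
\end{equation}
The coefficient of index $(k,l)$ vanishes if $t_k\le b_{j-1}$ or $t_l\le b_{j-1}$. If $t_k,t_l>b_j$, its average over $T_j$ is zero. Every term of $\mathsf EG_j$ thus contains a derivative in some variable $y_k$ with $t_k\in\Delta_j$. In particular, $\mathsf EG_j$ integrates to zero over these variables.

\emph{Orthogonality between intervals.} Group the intervals according to the integer part of the length of $s$ on $[0,b_j]$. There are at most $2S$ groups. Fix one, let $b$ be its largest endpoint, and set $\mu=s(b)$. Then $|\mu_j-\mu|\le2$ throughout the group, and $\mu$ vanishes at all dates $t_k\le b$. Consider the inner product $\langle f,g\rangle_\mu=\int fg/\varphi_\mu$, whose norm dominates the $L^1$ norm.

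Let $j<j'$ belong to the group. The vectors $\mu$ and $\mu_{j'}$ and the coefficients of $G_{j'}$ all vanish at the dates in $\Delta_j$. So $\mathsf EG_{j'}/\varphi_\mu$ does not depend on the corresponding variables. Integrating over these variables first, and using the independence of the nodes, we get
\[
\mathsf E\langle G_j,G_{j'}\rangle_\mu=\langle\mathsf EG_j,\mathsf EG_{j'}\rangle_\mu=0.
\]
For a fixed vector $e$, completing the square gives
\[
\Big\|\sum_{k,l}e_ke_l\,\partial_k\partial_l\varphi_{\mu_j}\Big\|_\mu^2
=\exp(|\mu_j-\mu|^2)\;\E\big[(\langle\varepsilon+\mu_j-\mu,e\rangle^2-|e|^2)^2\big]\le C|e|^4.
\]
Hence $\|G_j\|_\mu\le C\rho^2$, and within the group $\mathsf E\|\sum P_jG_j\|_1\le C\rho^2(\sum P_j^2)^{1/2}$. The sum of $P_j^2$ over all intervals is at most $1/n$. The Cauchy--Schwarz inequality over the groups then yields
\[
\mathsf E\Big\|\sum_jP_jG_j\Big\|_1\le C\rho^2\sqrt{2S/n}\le C\rho^{5/2},
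\]
and \eqref{eq:taylor} concludes the proof.
\end{proof}

\subsection{A PDMP that is hard to approximate}\label{sec:hard}

The post-jump signal consists of two weak copies of a pseudo-random code, followed by a tent. The mode only determines whether the two copies have the same sign. The tent reveals the approximate jump date, and so tells which parts of the copies should be compared. It arrives after the first copy has been summarized in the filter.

Let $m$ be the power of $2$ in $[C_0\ell',2C_0\ell')$, where the absolute constant $C_0\ge2$ is fixed in Lemma \ref{lem:key}. Set
\[
K=13m,\qquad N=14m,\qquad\rho=\frac1{420}\min\Big\{1,\frac Sm\Big\},\qquad\kappa=\frac{\rho}{\sqrt m}.
\]
We measure time and position in units of $\delta=H/N$, and $F$ in units of $\sigma$. One step of delay still costs $\beta\delta$. The process starts at $0$, with flows $x$, $x+t$ and $x-t$ in modes $0$, $1$ and $2$. The two post-jump modes are equally likely, and we identify them with the signs $\iota=+1$ and $\iota=-1$.

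Let $r_0,\dots,r_{m-1}$ be the Rudin--Shapiro signs, which satisfy $|\sum_jr_jx^j|^2\le2m$ for all complex $x$ with $|x|=1$ \cite{Rudin}. For integers $j\ge0$ and $\xi=\pm1$, put
\[
h_\iota(j,\xi)=\kappa\times\begin{cases}
\xi\,r_{j-2m}&\text{if }2m\le j<3m,\\
\iota\,\xi\,r_{j-6m}&\text{if }6m\le j<7m,\\
\min\{j-8m,\,12m-j\}&\text{if }8m\le j\le12m,\\
0&\text{otherwise.}
\end{cases}
\]
Let $W_{+1}=[0,\frac14]$ and $W_{-1}=[\frac12,\frac34]$. Define $F(\iota x)=h_\iota(j,\xi)$ for $x\in j+W_\xi$, and interpolate linearly. Then $F$ is $8\kappa$-Lipschitz. Each curve $s_i$ has length at most $8\kappa N^{3/2}\le420\rho m\le S$, so (L) holds.

With probability $1/2$ the jump is \emph{early}: we choose $a$ uniformly in $\{1,\dots,m\}$, a fair sign $\xi$, and $T$ uniformly in $a-W_\xi$. Otherwise the jump is \emph{late}, and $T$ is uniform in $(K-1,K)$. A late jump produces no signal up to date $N$.

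To obtain a bounded intensity, we finally move a mass $\zeta>0$ of the law of $T$ beyond the horizon. This changes every cost $J$ by at most $\zeta(\alpha+\beta H+\gamma)$. As $\zeta$ can be arbitrarily small, we compute with $\zeta=0$.

Split the observations as $Y=(y,z,w)$, where $y$ covers the dates $1,\dots,4m$, $z$ the next $4m$ dates, and $w$ the rest. After an early jump their means are
\[
(\xi u_a,\ \iota\xi u_a,\ v_a),
\]
where $u_a$ is the shifted code and $v_a$ the shifted tent. Let $U$ be the matrix with columns $u_1,\dots,u_m$. Then
\begin{equation}\label{eq:U}
|u_a|=\rho,\qquad|v_a-v_{a+1}|=2\rho,\qquad\|U\|_{\rm op}^2\le2\rho^2.
\end{equation}
The last bound follows from Parseval's identity, because $U$ acts by convolution with $\kappa r$.

Let $\Q$ be the law under which $y,z,w$ are independent, $y$ and $z$ are standard Gaussian, and $w$ is $v_a$ plus standard Gaussian noise, with $a$ uniform. Put $p_a=\Q(a\mid w)$ and $p=(p_1,\dots,p_m)$. Given an early jump and the mode $\iota$, the density of $Y$ with respect to $\Q$ is $M+\iota D$, where
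\[
M=e^{-\rho^2}\sum_ap_a\cosh\langle y,u_a\rangle\cosh\langle z,u_a\rangle,\qquad
D=e^{-\rho^2}\sum_ap_a\sinh\langle y,u_a\rangle\sinh\langle z,u_a\rangle.
\]
Since $M\ge1/2$, every bounded function $f$ and every event $E$ of the observations satisfy
\begin{equation}\label{eq:PQ}
\E[\iota f(Y)]=\tfrac12\E_\Q[Df],\qquad\P(E)\ge\tfrac14\Q(E).
\end{equation}
The best guess of the mode is thus $\chi^*=\operatorname{sign}D$, with $\operatorname{sign}0=1$. It only uses the observations up to date $K$, by which time every tent has ended.

\begin{lemma}\label{lem:post}
One has $\E_\Q[p_a^2]\le C\rho/m$ for each $a$, and $\E_\Q|p|\ge\sqrt\rho/3$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of $b\in\{1,\dots,m\}$ with $|a-b|\le1/(2\rho)$. As $S\ge1$, it has at least $\min\{m,1/(2\rho)\}\ge1/(420\rho)$ elements. By \eqref{eq:U}, $|v_a-v_b|\le1$ for $b\in\mathcal B$. The inequality between harmonic and arithmetic means gives
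\[
p_a\le\Big(\sum_{b\in\mathcal B}\frac{\varphi_{v_b}(w)}{\varphi_{v_a}(w)}\Big)^{-1}
\le\frac1{(\#\mathcal B)^2}\sum_{b\in\mathcal B}\frac{\varphi_{v_a}(w)}{\varphi_{v_b}(w)}.
\]
Given $a$, each ratio in the last sum has mean $\exp(|v_a-v_b|^2)\le e$. Therefore $\E_\Q[p_a^2]=m^{-1}\E_\Q[p_a\mid a]\le C\rho/m$.

At the $m$ dates $9m<k\le10m$, the tent equals $\kappa(k-a-8m)$. The sum of these observations yields an estimator $\hat a(w)$ such that $\hat a-a$ is centred with variance $\rho^{-2}$. By Chebyshev's inequality, the sum of the $p_a$ over $|a-\hat a|\le2/\rho$ has expectation at least $3/4$. This sum has at most $5/\rho$ terms, so it is at most $\sqrt{5/\rho}\,|p|$. The second claim follows.
\end{proof}

The leading term of $D$ is the bilinear form
\[
Z=y^\top Bz,\qquad B=U\operatorname{diag}(p)\,U^\top.
\]

\begin{lemma}\label{lem:chaos}
One has $\E_\Q[Z^2]+\E_\Q[D^2]\le C\rho^5$. Moreover, every function $\chi$ of the observations with values in $\{-1,1\}$ satisfies
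\[
\E_\Q\big[|D|-\chi D\big]\ge\tfrac15\rho^{5/2}-\E_\Q[\chi Z].
\]
\end{lemma}

\begin{proof}
Write $g_{ab}=\langle u_a,u_b\rangle$, so that $|g_{ab}|\le\rho^2$. Then $\E_\Q[Z^2\mid w]=\|B\|_{\rm HS}^2=\sum_{a,b}p_ap_bg_{ab}^2$. Keeping the diagonal terms on one side and using \eqref{eq:U} on the other, we get
\[
\rho^2|p|\le\|B\|_{\rm HS}\le2\rho^2|p|.
\]
The variables $X_a=e^{-\rho^2/2}\sinh\langle y,u_a\rangle$ satisfy $\E_\Q[X_aX_b]=\sinh g_{ab}$ and $\E_\Q[X_a\langle y,u_b\rangle]=g_{ab}$. Since $\sinh^2x-x^2\le x^4$ for $|x|\le1$,
\[
\E_\Q[(D-Z)^2\mid w]=\sum_{a,b}p_ap_b(\sinh^2g_{ab}-g_{ab}^2)\le\rho^4\|B\|_{\rm HS}^2.
\]
Lemma \ref{lem:post} gives $\E_\Q|p|^2\le C\rho$, and the first claim follows.

Integrating over $z$, and then applying Jensen's inequality to the absolute values of the coordinates of $y$ in an eigenbasis of $B$, we obtain
\[
\E_\Q[|Z|\mid w]=\sqrt{2/\pi}\;\E_\Q[|By|\mid w]\ge\tfrac2\pi\|B\|_{\rm HS}.
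\]
Finally $|D|-\chi D\ge|Z|-2|D-Z|-\chi Z$. The first two terms have total expectation at least $(2/\pi-2\rho^2)\rho^2\E_\Q|p|\ge\rho^{5/2}/5$, by Lemma \ref{lem:post}.
\end{proof}

\subsection{Information carried by a filter of size $\ell$}

We use the following form of Dudley's theorem \cite{Dudley}; see also \cite[Theorem 8.3.18]{Ver}. Consider a class of measurable $\{-1,1\}$-valued functions with VC dimension at most $v$, where $v\ge1$. For any probability measure and any $0<\eta<1$, this class contains an $\eta$-net in $L^2$ with at most $(2/\eta)^{Cv}$ elements.

\begin{lemma}\label{lem:key}
The constant $C_0$ can be chosen so that the following holds. For any finite model of size $\ell$, let $\chi\in\{-1,1\}$ be a $q$-linear decision at date $K$. Then
\[
\E_\Q\big[|D|-\chi D\big]\ge\tfrac18\rho^{5/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:filter}, $\bar\theta_K$ is the image of $\bar\theta_{4m}\in\R^\ell$ under a linear map depending only on $(z,w)$, while $\bar\theta_{4m}$ depends only on $y$. Thus $\chi=\psi(\bar\theta_{4m},z,w)$, where each $\psi(\cdot,z,w)$ is a function of the signs of $q$ linear forms on $\R^\ell$.

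For $k\ge\ell$, a family of $kq$ linear forms on $\R^\ell$ has at most $\sum_{j\le\ell}2^j\binom{kq}{j}\le(2ekq/\ell)^\ell$ sign vectors, zeros included. This is the usual bound on the number of faces of a hyperplane arrangement. If the class $\{\psi(\theta,\cdot,\cdot):\theta\in\R^\ell\}$ shatters $k\ge\ell$ points, then $2^k\le(2ekq/\ell)^\ell$, and so $k\le C\ell'$.

Dudley's theorem now provides $\{-1,1\}$-valued functions $\psi_1,\dots,\psi_R$ of $(z,w)$ and a measurable index $\nu=\nu(y)$ such that
\[
\log R\le C\ell'\log(2/\eta),\qquad\E_\Q[(\chi-\psi_\nu)^2]\le\eta^2.
\]
Here we used the independence of $y$ and $(z,w)$ under $\Q$. By Lemma \ref{lem:chaos}, replacing $\chi$ by $\psi_\nu$ changes $\E_\Q[\chi Z]$ by at most $C\eta\rho^{5/2}$.

Let $\bar y_j=\E_\Q[y\mid\nu=j]$ for the indices $j$ of positive probability. Jensen's inequality gives
\[
\exp(|\bar y_j|^2)\le\E_\Q[\exp\langle\bar y_j,y\rangle\mid\nu=j]\le\frac{\exp(|\bar y_j|^2/2)}{\Q(\nu=j)}.
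\]
Taking logarithms and averaging, we get $\E_\Q|\bar y_\nu|^2\le2\log R$. By independence and the Cauchy--Schwarz inequality,
\[
\E_\Q[\psi_\nu Z]=\E_\Q[\psi_\nu\,\bar y_\nu^\top Bz]\le\big(\E_\Q|B\bar y_\nu|^2\big)^{1/2}.
\]
Using \eqref{eq:U} twice, together with Lemma \ref{lem:post},
\[
\E_\Q|B\bar y_\nu|^2\le2\rho^2\sum_a\E_\Q[p_a^2]\;\E_\Q[\langle u_a,\bar y_\nu\rangle^2]
\le\frac{C\rho^5}{m}\,\E_\Q|\bar y_\nu|^2.
\]
As $m\ge C_0\ell'$, we conclude that
\[
\E_\Q[\chi Z]\le C\rho^{5/2}\Big(\eta+\sqrt{\log(2/\eta)/C_0}\Big),
\]
where $C$ does not depend on $C_0$. Choose $\eta$ and then $C_0$ so that this is at most $\rho^{5/2}/20$, and apply Lemma \ref{lem:chaos}.
\end{proof}

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Fix a strategy. The cost inside the expectation \eqref{eq:cost} is the sum of
\[
\beta\delta\sum_{k=1}^N\1_{\{\tau>k\}}+\gamma\1_{\{\tau\le N,\,A\ne I\}},
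\]
which is a function of $(I,Y)$ with values in $[0,\beta H+\gamma]$, and of terms of the form $\1_{\{T>t_k\}}f_k(I,Y_1,\dots,Y_k)$. These last terms have the same expectation in both models. Indeed, $(T,I)$ has the same law in both, and the first $k$ observations are pure noise on $\{T>t_k\}$.

Hence $\Err$ is at most $\beta H+\gamma$ times the total variation distance between the two laws of $(I,Y)$. This distance is always at most $1$. When $n\ge S$, its average is at most $C(S/n)^{5/2}$ by Lemma \ref{lem:tv}. The theorem follows since $n\ge\ell/(8d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take the PDMP of Section \ref{sec:hard}. Since $m<2C_0\ell'$, it suffices to prove both lower bounds with right-hand side $c\gamma\rho^{5/2}$.

(i) Let $\bar\chi$ be the more likely post-jump mode under $\bar\theta_K$. Among the strategies that stop at date $K$, this choice is optimal for the finite model, so $\bar J(K,\bar\chi)\le\bar J(K,\chi^*)$. The jump has occurred by date $K$, and $\1_{\{\chi\ne\iota\}}=(1-\iota\chi)/2$ for any sign $\chi$. Thus \eqref{eq:PQ} and Lemma \ref{lem:key} give
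\[
2\Err\ge J(K,\bar\chi)-J(K,\chi^*)=\frac\gamma4\E_\Q\big[|D|-\bar\chi D\big]\ge\frac{\gamma}{32}\rho^{5/2}.
\]

(ii) Let $(\tau,A)$ be $q$-linear, and let $\chi$ be its decision rule at date $K$. We may assume that its excess cost is at most $\gamma$. Never stopping costs at most $\beta H$, so $J(\tau,A)\le2\beta H$.

We first show that the strategy rarely stops before $K$. Let $\P_0$ be the law of pure noise. After a late jump, such a stop is a false alarm, so $\frac\alpha2\P_0(\tau<K)\le2\beta H$. All signals have norm at most $S$, because the curves $s_i$ end at $0$. The density of $Y$ with respect to $\P_0$ therefore has $L^2(\P_0)$ norm at most $e^{S^2/2}$. With \eqref{eq:PQ}, this yields
\begin{equation}\label{eq:early}
\Q(\tau<K)\le4\,\P(\tau<K)\le8\big(e^{S^2}\beta H/\alpha\big)^{1/2}.
\end{equation}

Now compare $(\tau,A)$ with the strategy that agrees with it on $\{\tau<K\}$, and otherwise stops at $K$ and names $\chi^*$. The assumptions give $\beta\delta=\beta H/(14m)\ge\gamma/m$ and $\rho^{5/2}\le(S/m)^{5/2}\le1/m$. Stopping after $K$ adds a delay cost of at least $\beta\delta$. Never stopping adds $(m+1)\beta\delta\ge\beta\delta+\gamma$. Setting $A=+1$ when $\tau=N+1$, we thus have
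\[
J(\tau,A)-V\ge\beta\delta\,\P(\tau>K)+\gamma\,\E\big[\1_{\{\tau\ge K\}}(\1_{\{A\ne\iota\}}-\1_{\{\chi^*\ne\iota\}})\big].
\]
By \eqref{eq:PQ}, the last expectation equals $\frac14\E_\Q[\1_{\{\tau\ge K\}}(|D|-AD)]$. This integrand is nonnegative, so we may restrict it to $\{\tau=K\}$, where $A=\chi$. Lemmas \ref{lem:chaos} and \ref{lem:key} and the Cauchy--Schwarz inequality then give
\[
J(\tau,A)-V\ge\frac\gamma4\rho^{5/2}\Big(\Q(\tau>K)+\Big[\frac18-C_1\sqrt{\Q(\tau\ne K)}\Big]^+\Big)
\]
for an absolute constant $C_1$. Put $c_1=1/(512C_1^2)$. By \eqref{eq:early} and the assumption on $\alpha$, with its constant large enough, $\Q(\tau<K)\le c_1$. Either $\Q(\tau>K)\ge c_1$, or $\Q(\tau\ne K)\le2c_1$ and the square bracket is at least $1/16$. The claim holds in both cases.
\end{proof}

\section{Comparison with optimal quantization}\label{sec:quant}

The gain in Theorem \ref{th:upper} cannot be obtained by a finer analysis of the grids of \cite{CdS}. These are optimal quadratic quantizers of the state that preserve the mode, and they do not depend on the link function.

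\begin{proposition}
Let $\ell=2n+1\ge3$, $S\ge1$ and $\min\{\alpha,\beta H\}\ge\gamma$. There is a PDMP satisfying \textup{(L)}, with $d=2$ and $N=1$, for which the quantized chain of \cite{CdS} with $\ell$ points satisfies
\[
\bar V-V\ge c\gamma\min\{1,S/\ell\}.
\]
\end{proposition}

\begin{proof}
Use the units, flows and equally likely modes of Section \ref{sec:hard}. Let $T$ be uniform on $(0,1)$, apart from an arbitrarily small mass beyond the horizon, whose effect on the costs is again arbitrarily small. Set $F(x)=h|\sin(2\pi nx)|\1_{\{x\ge0\}}$ with $h=\min\{1,S/(4n)\}$. The curves have lengths $4nh\le S$ and $0$.

At date $1$, the optimal grid gives one point to mode $0$. With $n_1$ and $n_2$ points for the other modes, the optimal distortion is proportional to $n_1^{-2}+n_2^{-2}$, so $n_1=n_2=n$. The points are $\pm(j-\frac12)/n$ for $1\le j\le n$, and $F$ vanishes at all of them. In the quantized model the observation is therefore pure noise, and $\bar V=\gamma/2$. In the true model, stopping at date $1$ and naming mode $1$ exactly when $Y_1>0$ costs at most $\gamma(\frac12-ch)$.
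\end{proof}

\section{Conclusion}\label{sec:ccl}

For one-jump PDMPs in Gaussian noise under (L), the exponent $1$ of the state discretization in \cite{CdS} can be raised to $5/2$ uniformly in the number of observations, and no finite model can raise it further in the worst case.

The lower bounds concern the uniform error $\Err$ and the excess cost, rather than $|V-\bar V|$, which can vanish by accident. They let the PDMP and $N$ depend on $\ell$, and do not exclude faster convergence for a fixed model. We have not improved the second discretization of \cite{CdS}, that of the filter. We do not know whether the factor $\log N_\Gamma$, or the restriction $S\le\ell^{3/5}$, can be removed from the bound on the excess cost.

\end{document}
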